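\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\leftarrow}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Online Learning of Universal Alignment\\ from Short Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model that offers $K$ independent responses can be chosen so that no single response is preferred to all $K$ by more than a fraction $1/(K+1)$ of its users. This guarantee, called universal alignment, rests on comparisons among $K+1$ responses, whereas people can rank only a few. We determine exactly what is possible when each user ranks $M$ responses. The minimax fraction is the value that the Radau ($M$ odd) or Lobatto ($M$ even) quadrature rule gives to $\int_0^1u^K\,du$. It is $\Theta(1/K+1/M^2)$, against a previous bound of $1/M$ for $M\le K$, and an efficient online algorithm attains it. We also show that, with $N$ possible responses, a fraction $\eps$ takes $\frac{N}{M\eps}\exp(\Theta(\frac1{M\eps}))$ users, up to a logarithmic factor.
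\end{abstract}

\section{Introduction}

In this paper we ask how much a learner must hear from each user in order to serve a population whose members disagree. There are $N$ possible responses to a prompt. At test time a model draws $K$ of them independently from one distribution, its ``policy'', and the user keeps their favourite. The loss of the policy is the largest fraction of users who prefer some one response to all $K$ draws. Cai and Zheng \cite{CZ26} showed that a loss of $1/(K+1)$ is always possible and cannot be improved in general. They call a loss that vanishes as $K$ grows ``universal alignment''.

Their policy is an equilibrium of a game whose payoffs are comparisons among $K+1$ responses. Drawing more responses is cheap, but asking a person to read more of them is not. Preference data usually consists of pairs or short lists, such as the lists of four to nine responses in \cite{Ouyang22}. If users rank only $M\le K$ responses, the theorem of \cite{CZ26}, applied with $M-1$ draws, gives a loss of $1/M$. This leaves open whether further draws can be put to use, and whether any method can be universally aligned with lists of bounded length.

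We settle both questions by finding the minimax loss for every $K$ and $M$. As $K$ grows it falls to exactly $1/\lfloor(M+1)^2/4\rfloor$. Hence no method is universally aligned with lists of bounded length, and none beats $1/2$ with one pair per user. On the other hand, lists of length $\Theta(\sqrt K)$ already give a loss of order $1/K$. Short lists are paid for in users, and we determine this price too.

Our algorithm is based on the method of Pasteris et al.\ \cite{Pasteris20} for online facility location. They select sites by sampling with replacement from one weight vector, and note that the probability that every sample lies in a given prefix of the sorted sites is a power of a linear function, and so is convex. They then run the Exponentiated gradient method on an upper bound of the loss. Our loss is an average of such powers, but its degree is too high for it to be observed. We therefore learn with a low-degree polynomial that lies above it. That polynomial need not be convex, but the true loss is, and this allows us to merge the iterates into a single policy.

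\subsection{Related Work}

The closest work is \cite{CZ26}, from which we take the problem and the value $1/(K+1)$. It also analyses self-play, and shows that Nash learning from human feedback \cite{Munos24} can be stuck at a win rate of about $1/2$ however many responses are drawn. That negative result is about a particular method. Ours apply to every method with the same feedback. We claim nothing new about the value when $M>K$.

In social choice the same guarantee is known as a stable lottery \cite{Cheng20}. Jiang et al.\ \cite{Jiang20} round such lotteries into fixed committees. Charikar et al.\ \cite{Charikar25} construct them from independent draws, by applying the minimax theorem to convex functions of a voter's quantile. These works assume complete rankings, and Appendix \ref{comsec} borrows from both of the last two. Haghtalab et al.\ \cite{Hagh26} build leaderboards whose top $K$ entries are beaten by any outsider for only an $\mathcal O(1/K)$ fraction of users, using $\tilde{\mathcal O}(K)$ comparisons per user. For a single $K$ and unlimited users, we show that the right number is $\Theta(\sqrt K)$.

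Halpern et al.\ \cite{Halpern24} characterise the scoring rules that can be computed exactly from rankings of $M$ candidates, and show that plurality is not among them. The fact that short rankings reveal only low-degree statistics of a candidate's position underlies their work and ours. Our question is how well one can decide when the relevant statistic cannot be computed. The value of triples over pairs has also been shown for the identification of parametric preference models \cite{Cher25,Chid25}. We make no parametric assumption, and do not identify the population.

Our analytic tools are classical. The link between quadrature and extremal moment problems goes back to Chebyshev and Markov \cite{KS66}, and the eigenvalues in Theorem \ref{specth} are those of the Bernstein--Durrmeyer operator \cite{Derr81}. A square-root threshold of the same origin appears in approximate inclusion--exclusion \cite{LN90}. A similar trade between observations per individual and the logarithm of the number of individuals appears in the estimation of binomial mixtures \cite{Tian17,Vinayak19}.

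\subsection{Structure of the Paper}

Section \ref{probsec} describes the problem and states our results, and Section \ref{algsec} presents the algorithm. Appendix \ref{defsec} collects the notation and classical facts needed for the analysis. Appendix \ref{devsec} states the steps of the analysis and Appendix \ref{proofsec} proves them. Appendix \ref{extsec} extends the results to policy classes and to fixed committees. Appendix \ref{failsec} proves the lower bounds.

\subsection{Definitions}

We write $[N]:=\{1,\dots,N\}$, and $\Delta_N$ for the set of probability vectors on $[N]$. For a function $f$ on $[0,1]$ we write $\int f:=\int_0^1f(u)\,du$. A ``majorant'' is a polynomial $q$ with $q(u)\ge u^K$ for all $u\in[0,1]$. For $\bs=(s_0,\dots,s_r)$ we define
\[
\|\bs\|^2:=\frac1{r+1}\sum_{i=0}^rs_i^2,\qquad\|\bs\|_\infty:=\max_i|s_i|,\qquad(\B\bs)(u):=\sum_{i=0}^r\binom riu^i(1-u)^{r-i}s_i\,.
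\]
Every polynomial $q=\sum_jc_ju^j$ of degree at most $r$ equals $\B\bs$ for exactly one $\bs$, namely $s_i=\sum_jc_j\binom ij/\binom rj$. We call this $\bs$ the ``score vector'' of $q$.

\section{Problem Description and Results}\label{probsec}

We are given integers $K\ge1$ and $M,N\ge2$. A ``user'' $v$ is a tuple $(F^v_1,\dots,F^v_N)$ of continuous distribution functions on $\mathbb R$. When $v$ is shown a list of responses, possibly with repetitions, each entry $i$ receives an independent utility drawn from $F^v_i$, and $v$ ranks the entries by utility. Plackett--Luce users are an example. Another is an ``ordinal'' user, who has a fixed strict order $\succ_v$ on $[N]$ and arranges copies of the same response at random; here the $F_i^v$ are supported on disjoint intervals. A ``population'' is a probability distribution over users. It is ordinal if all of its users are.

For $\bw\in\Delta_N$ and $y\in[N]$, let $\ell(\bw,y)$ be the probability that a random user ranks $y$ first in a list made of $y$ and $K$ independent draws from $\bw$. The loss of $\bw$ is
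\[
\ell(\bw):=\max_{y\in[N]}\ell(\bw,y)\,,
\]
so $K$ draws from $\bw$ win with probability at least $1-\ell(\bw)$ against every policy that gives one response. Nature fixes a population, which is hidden from Learner. On each trial $t=1,\dots,T$:
\begin{enumerate}
\item Learner chooses a list of at most $M$ responses.
\item A new user is drawn from the population.
\item The user's ranking of the list is revealed to Learner.
\end{enumerate}
Learner then outputs a policy. In the ``pairwise variant'' the list may have any length, but Learner sees only $M-1$ adaptively chosen comparisons between its entries.

Our lower bounds give Learner more freedom. It may output any random set $X$ of at most $K$ responses, and is charged only its ``relaxed loss''
\[
\max_{y\in[N]}\Pb\left(y\notin X\text{ and a new user ranks }y\text{ above every member of }X\right),
\]
where the probability also covers the trials and Learner's randomisation. If $X$ consists of $K$ draws from an output $\bw$, the relaxed loss on an ordinal population is at most $\E\,\ell(\bw)$.

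The answer to our problem is the number
\[
\rho(K,M):=\min\left\{\textstyle\int q~\middle|~q\text{ is a majorant of degree at most }M-1\right\}.
\]

\begin{theorem}\label{mainth}
The following hold, both in the game above and in its pairwise variant.
\begin{enumerate}
\item[(i)] Let $\gamma,\delta\in(0,1)$ and $T\ge4^{M+1}M^2N\gamma^{-2}\ln(2N/\delta)$. For every population, with probability at least $1-\delta$, the algorithm of Subsection \ref{plenty} outputs $\bar\bw$ with $\ell(\bar\bw)\le\rho(K,M)+\gamma$.
\item[(ii)] For every $T$, every learner has relaxed loss at least $(1-K/N)\rho(K,M)$ on some ordinal population.
\item[(iii)] $\rho(K,M)=\int u^K\,d\nu_M(u)$, where $\nu_M$ is the Radau ($M$ odd) or Lobatto ($M$ even) rule of Appendix \ref{defsec}. With $\omega_M:=1/\lfloor(M+1)^2/4\rfloor$ we have
\[
\max\left\{\frac1{K+1},\,\omega_M\right\}\le\rho(K,M)\le\frac1{K+1}+\omega_M\,.
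\]
Moreover, $\rho(K,M)=1/(K+1)$ if and only if $M\ge K+1$.
\end{enumerate}
\end{theorem}

So $\rho(K,M)$ is exactly the best loss that can be guaranteed for all $N$. For example,
\[
\rho(K,2)=\frac12,\qquad\rho(K,3)=\frac14+\frac34\,3^{-K},\qquad\rho(K,4)=\frac16+\frac23\,2^{-K},
\]
and lists of nine give a loss that tends to $1/25$, where the previous bound was $1/9$.

The factor $4^M$ in (i) may look like a weakness of the algorithm. The next theorem shows that an exponential factor is unavoidable when $\eps$ is of order $1/M^2$, and describes how it disappears as $\eps$ grows.

\begin{theorem}\label{userth}
There are absolute constants $c_1,c_2$ such that the following hold for $M\le N$, $\eps\in(0,1/8]$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose that $\eps\ge\max\{32/K,\,128/M^2\}$ and
\[
T\ge c_1\frac N{M\eps}\exp\left(\frac{c_2}{M\eps}\right)\ln\frac{2N}\delta\,.
\]
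For every population, with probability at least $1-\delta$, the algorithm of Subsection \ref{scarce} outputs $\bar\bw$ with $\ell(\bar\bw)\le\eps$.
\item[(ii)] If $N\ge4K$ and a learner has relaxed loss at most $\eps$ on every ordinal population, then
\[
T\ge\frac N{64M\eps}\exp\left(\frac1{16M\eps}\right).
\]
\end{enumerate}
\end{theorem}

Suppose that we want a loss of order $1/K$. With unlimited users, the shortest lists that suffice have length $\Theta(\sqrt K)$. With $N\ln(N)\,\mathrm{poly}(K)$ users, lists of length $\mathcal O(K/\ln K)$ suffice, and this is the shortest possible when $\ln N\le\mathrm{poly}(K)$.

Finally, the same threshold holds for a fixed committee, which the rival response may be chosen to beat. The learner here is not efficient.

\begin{theorem}\label{comth}
For every $\delta\in(0,1)$ there are a number $T$ and a learner, in either variant, with the following property. For every ordinal population, with probability at least $1-\delta$, it outputs a set $X$ of at most $K$ responses such that
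\[
\max_{y\in[N]}\Pb_v\left(y\succ_vx\text{ for all }x\in X\right)\in\mathcal O\left(1/K+1/M^2\right).
\]
By Theorem \ref{mainth}, this order is optimal when $N\ge2K$.
\end{theorem}

\section{The Algorithm}\label{algsec}

We present the algorithm in layers. The first is a version of the Exponentiated gradient method. The second turns any majorant into a learner, and the last two subsections choose the majorant. Each algorithm calls $\mathbf{initialise}$ once, then $\mathbf{play}$ and $\mathbf{update}$ on every trial, and finally outputs the average $\bar\bw$ of its $T$ weight vectors.

\subsection{The Exponentiated Gradient Method}

Algorithm \ref{egalg} is the method of \cite{KW97}, for gains, with the factor $\exp(\eta\hat g_i)$ replaced by the slightly larger $1/(1-\eta\hat g_i)$. As usual in bandit problems, this optimistic bias yields a bound that holds with high probability.

\begin{algorithm}[h]\caption{$\mathrm{EG}(N,\eta)$}\label{egalg}
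\begin{algorithmic}
\STATE $\mathbf{initialise}$:
\STATE \qquad$\bullet$ $\bw\la(1/N,\dots,1/N)$
\STATE $\mathbf{play}$:
\STATE \qquad$\bullet$ \textbf{return} $\bw$
\STATE $\mathbf{update}(\hat{\boldsymbol g})$:
\STATE \qquad$\bullet$ For $i\in[N]$: $w_i\la w_i/(1-\eta\hat g_i)$
\STATE \qquad$\bullet$ Rescale $\bw$ so that it sums to $1$
\end{algorithmic}
\end{algorithm}

\subsection{An Algorithm for when a Majorant is Given}

Algorithm \ref{uaalg} takes a majorant $q$, integers $r\ge\deg q$ and $b\in[N]$ with $r+b\le M$, and an accuracy $\gamma$. Its lists consist of $r$ ``anchors'', drawn from the current policy, and $b$ ``probes'', drawn uniformly. Each probe is paid according to the number of anchors that it beats.

\begin{algorithm}[h]\caption{$\mathrm{UA}(q,r,b,\gamma)$}\label{uaalg}
\begin{algorithmic}
\STATE $\mathbf{initialise}$:
\STATE \qquad$\bullet$ $\bs\la$ the score vector $(s_0,\dots,s_r)$ of $q$
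\STATE \qquad$\bullet$ $V\la N\|\bs\|^2/b$ and $G\la N\|\bs\|_\infty/b$
\STATE \qquad$\bullet$ $\mathrm A\la\mathrm{EG}(N,\min\{\gamma/(4V),1/(2G)\})$ and call $\mathbf{initialise}_{\mathrm A}$
\STATE $\mathbf{play}$:
\STATE \qquad$\bullet$ $\bw\la\mathbf{play}_{\mathrm A}$
\STATE \qquad$\bullet$ Draw the anchors $x_1,\dots,x_r$ independently from $\bw$
\STATE \qquad$\bullet$ Draw the set $Y$ of probes uniformly from the subsets of $[N]$ of size $b$
\STATE \qquad$\bullet$ \textbf{return} the list of anchors and probes
\STATE $\mathbf{update}(\text{ranking})$:
\STATE \qquad$\bullet$ For $y\in Y$: $R_y\la$ the number of anchors below the probe $y$, and $\hat g_y\la Ns_{R_y}/b$
\STATE \qquad$\bullet$ For $y\notin Y$: $\hat g_y\la0$
\STATE \qquad$\bullet$ $\mathbf{update}_{\mathrm A}(\hat{\boldsymbol g})$
\end{algorithmic}
\end{algorithm}

To see why this works, let $U$ be the probability that a draw from $\bw$ falls below $y$, given the user and the utility of $y$. The loss against $y$ is $\E U^K$, and the expected payment to $y$ is $\E q(U)$, which is at least as large. If $y$ is itself drawn from $\bw$, then $U$ is uniform on $[0,1]$. So the policy earns exactly $\int q$ on every trial, whatever the population. Since $\mathrm{EG}$ has small regret, no response earns much more than this on average. The iterates therefore have average loss at most $\int q+\gamma$ against every $y$, and by convexity so does the single policy $\bar\bw$.

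Once $\bs$ is known, a trial takes $\mathcal O(N+M\ln N)$ operations on real numbers.

\subsection{An Algorithm for when Users are Plentiful}\label{plenty}

Let $q^*$ be the polynomial of degree at most $M-1$ that agrees with $u^K$ at every node of $\nu_M$, and also has the same derivative at the nodes in $(0,1)$. We run $\mathrm{UA}(q^*,M-1,1,\gamma)$. This needs only the $M-1$ comparisons between the probe and the anchors.

For $M=3$ and $K\to\infty$, $q^*$ tends to $(3u-1)^2/4$. The payments for coming last, second and first then tend to $1/4$, $-1/2$ and $1$. Coming last pays more than coming second, because a response that divides the users is the kind that some of them may prefer to all $K$ draws.

\subsection{An Algorithm for when Users are Scarce}\label{scarce}

Score vectors of high-degree polynomials can be very large, so here we keep the degree as low as the target $\eps$ allows. Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$ and define
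\[
q_n(u):=\left(\frac32\cdot\frac{1-\mathcal T_n(2u-1)/\mathcal T_n(1+2/n^2)}{1+n^2(1-u)}\right)^2.
\]
With $n:=\lceil\sqrt{8/\eps}\,\rceil$, we run $\mathrm{UA}\big(q_n,\,\min\{\lfloor M/2\rfloor,n^2\},\,\lceil M/2\rceil,\,\eps/2\big)$.

\section{Conclusions and Further Work}

We have found the exact minimax loss of test-time sampling when it is learned from rankings of $M$ responses, and an efficient algorithm that attains it. Three questions remain:
\begin{itemize}
\item The bounds of Theorem \ref{userth} differ by a logarithmic factor and by the constant in the exponent. What is the exact constant?
\item Can the committee of Theorem \ref{comth} be found in time polynomial in $N$ and in the number of users required by Theorem \ref{userth}?
\item Our lower bounds use unrestricted populations. Which structural assumptions allow a loss below $\omega_M$?
\end{itemize}

\appendix

\section{Definitions}\label{defsec}

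\paragraph{Quantiles.} For $\bw\in\Delta_N$ let $F^v_{\bw}:=\sum_iw_iF^v_i$. For $y\in[N]$, draw a user $v$ and then a utility $Z$ from $F^v_y$, and define $U_{\bw,y}:=F^v_{\bw}(Z)$.

\paragraph{Legendre polynomials.} Let $\phi_0=1,\phi_1,\dots$ be the orthonormal polynomials of $L^2[0,1]$, with positive leading coefficients. On $[0,1]$ they satisfy $|\phi_j|\le\phi_j(1)=\sqrt{2j+1}$.

\paragraph{Quadrature.} Write $M-1=2m+a$ with $a\in\{0,1\}$. We use the following classical fact \cite[25.4.31--32]{AS64}. There is a probability measure $\nu_M$ on $[0,1]$ such that:
\begin{itemize}
\item its atoms, or ``nodes'', carry all of its mass, and are $m$ distinct points $u_1,\dots,u_m\in(0,1)$, the point $1$ and, if $a=1$, the point $0$;
\item $\int p\,d\nu_M=\int p$ for every polynomial $p$ of degree at most $M-1$;
\item $\nu_M(\{1\})=1/((m+1)(m+1+a))=\omega_M$.
\end{itemize}
It is the $(m+1)$-point Radau rule if $a=0$, and the $(m+2)$-point Lobatto rule if $a=1$.

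\paragraph{Interpolation.} Suppose that $p$ has degree less than $d$ and interpolates a smooth function $f$ at $z_1,\dots,z_d\in[0,1]$, where a repeated point means that derivatives also agree. Then for each $u\in[0,1]$ there is $\xi\in[0,1]$ with
\begin{equation}\label{herm}
f(u)-p(u)=\frac{f^{(d)}(\xi)}{d!}\prod_{j=1}^d(u-z_j)\,.
\end{equation}

\section{The Development of the Algorithm}\label{devsec}

\subsection{Learning with a Majorant}

We write $\bw^t$ and $\hat{\boldsymbol g}^t$ for the vectors of trial $t$, and $\E_t$ for expectation given the earlier trials.

\begin{theorem}\label{egth}
Let $g^t_i:=\E_t\hat g^t_i$, and suppose that on every trial
\[
\max_i|\hat g^t_i|\le G,\qquad\sum_iw^t_ig^t_i\le\alpha,\qquad\sum_iw^t_i\,\E_t(\hat g^t_i)^2\le V\,.
\]
Let $\eta=\min\{\gamma/(4V),1/(2G)\}$ and
\begin{equation}\label{Tcond}
T\ge\max\{16V/\gamma^2,\,8G/\gamma\}\ln(2N/\delta)\,.
\end{equation}
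Then, with probability at least $1-\delta$, $\mathrm{EG}(N,\eta)$ has $\frac1T\sum_tg^t_i\le\alpha+\gamma$ for all $i\in[N]$.
\end{theorem}

Part (iii) of the next theorem is the convexity used in \cite{Pasteris20}, and also in \cite{Charikar25}.

\begin{theorem}\label{quantth}
Let $\bw\in\Delta_N$.
\begin{enumerate}
\item[(i)] Given $U_{\bw,y}$, the number of $r$ independent draws from $\bw$ that are ranked below $y$ is binomial with parameters $r$ and $U_{\bw,y}$. In particular, $\ell(\bw,y)=\E U_{\bw,y}^K$.
\item[(ii)] If $y$ is drawn from $\bw$, then $U_{\bw,y}$ is uniform on $[0,1]$.
\item[(iii)] If $f$ is convex on $[0,1]$, then $\E f(U_{\bw,y})$ is convex in $\bw$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{uath}
If $T$ satisfies \eqref{Tcond}, with $V$ and $G$ as in Algorithm \ref{uaalg}, then with probability at least $1-\delta$ the output of $\mathrm{UA}(q,r,b,\gamma)$ has $\ell(\bar\bw)\le\int q+\gamma$.
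\end{theorem}

\subsection{The Size of a Score Vector}

Fix $r$, give $\mathbb R^{r+1}$ the inner product associated with $\|\cdot\|$, and define
\[
\lambda_j:=\prod_{i=1}^j\frac{r+1-i}{r+1+i}\,.
\]
This sequence is decreasing, with $\lambda_0=1$ and $\lambda_{r+1}=0$.

\begin{theorem}\label{specth}
There is an orthonormal basis $\boldsymbol h_0=(1,\dots,1),\boldsymbol h_1,\dots,\boldsymbol h_r$ with $\B\boldsymbol h_j=\sqrt{\lambda_j}\,\phi_j$. Consequently, if $\deg q\le d\le r$, the score vector of $q$ has $\|\bs\|^2\le\lambda_d^{-1}\int q^2$. Moreover, $\lambda_r\ge4^{-r}$ and, for $0\le j\le r$,
\[
\exp\left(-\frac{6j^2}{r+1}\right)\le\lambda_j\le\exp\left(-\frac{j(j+1)}{r+1}\right),\qquad\sum_{i=j}^r(2i+1)\lambda_i=(r+1+j)\lambda_j\,.
\]
\end{theorem}

\subsection{Two Majorants}

\begin{theorem}\label{quadth}
$q^*$ is a majorant with $\int q^*=\rho(K,M)$, and Theorem \ref{mainth}(iii) holds.
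\end{theorem}

\begin{theorem}\label{chebth}
For $n\ge1$, $q_n$ is a polynomial of degree at most $2n-2$, and on $[0,1]$
\[
\frac1{(1+n^2(1-u))^2}\le q_n(u)\le\frac4{(1+n^2(1-u))^2}\,.
\]
Hence $\int q_n\le4/n^2$ and $\int q_n^2\le16/(3n^2)$. If $K\ge2n^2$ then $q_n$ is a majorant.
\end{theorem}

\section{Proofs}\label{proofsec}

We prove the theorems of Appendix \ref{devsec} and then deduce the upper bounds of Section \ref{probsec}.

\subsection{Proof of Theorem \ref{egth}}

Let $W_{t,i}:=\frac1N\prod_{\tau\le t}(1-\eta\hat g^\tau_i)^{-1}$ and $S_t:=\sum_iW_{t,i}$, so that $S_0=1$ and $w^t_i=W_{t-1,i}/S_{t-1}$. We have $|\eta\hat g_i^t|\le1/2$, and $1/(1-z)\le1+z+2z^2$ for $z\le1/2$. Therefore
\[
\E_tS_t\le S_{t-1}(1+\eta\alpha+2\eta^2V)\le S_{t-1}\exp(\eta\alpha+2\eta^2V)\,.
\]
By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eg1}
\ln S_T\le T(\eta\alpha+2\eta^2V)+\ln(2/\delta)\,.
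\end{equation}
Next, $\E_t[(1-\eta\hat g^t_i)e^{\eta g^t_i}]=(1-\eta g^t_i)e^{\eta g_i^t}\le1$. So $\exp(\eta\sum_tg^t_i)/(NW_{T,i})$ is non-negative and has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $i$ has
\begin{equation}\label{eg2}
\eta\sum_tg^t_i\le\ln W_{T,i}+\ln(2N^2/\delta)\,.
\end{equation}
Since $W_{T,i}\le S_T$, Equations \eqref{eg1} and \eqref{eg2} give
\[
\frac1T\sum_tg^t_i\le\alpha+2\eta V+\frac{2\ln(2N/\delta)}{\eta T}\,.
\]
Each of the last two terms is at most $\gamma/2$. \done

\subsection{Proof of Theorem \ref{quantth}}

Given $v$, the utility of a draw from $\bw$ has the continuous distribution function $F^v_{\bw}$. So, given $v$ and $Z$, the draws fall below $y$ independently, each with probability $F^v_{\bw}(Z)$. This is (i). If $y$ is drawn from $\bw$ then, given $v$, the variable $Z$ has distribution function $F^v_{\bw}$, so $F^v_{\bw}(Z)$ is uniform. This is (ii). For fixed $y$, the law of $(v,Z)$ does not depend on $\bw$, and $F^v_{\bw}(Z)$ is linear in $\bw$. This gives (iii). \done

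\subsection{Proof of Theorem \ref{uath}}

Each $y$ is a probe with probability $b/N$, independently of the user and the anchors. Let $\bs^2:=(s_0^2,\dots,s_r^2)$. By Theorem \ref{quantth}(i),
\[
g^t_y=\E q(U_{\bw^t,y})\ge\ell(\bw^t,y),\qquad\E_t(\hat g^t_y)^2=\frac Nb\,\E(\B\bs^2)(U_{\bw^t,y})\,,
\]
where the expectations on the right treat $\bw^t$ as fixed. Each $\binom riu^i(1-u)^{r-i}$ has integral $1/(r+1)$, so Theorem \ref{quantth}(ii) gives
\[
\sum_yw^t_yg^t_y=\int q,\qquad\sum_yw^t_y\,\E_t(\hat g^t_y)^2=\frac Nb\int\B\bs^2=V\,.
\]
Also $|\hat g^t_y|\le G$. So Theorem \ref{egth} applies with $\alpha=\int q$. On its event, Theorem \ref{quantth}(iii) with $f(u)=u^K$ gives, for every $y$,
\[
\ell(\bar\bw,y)\le\frac1T\sum_t\ell(\bw^t,y)\le\frac1T\sum_tg^t_y\le\int q+\gamma\,.
\]
\done

\subsection{Proof of Theorem \ref{specth}}

View $\B$ as a map into the polynomials of degree at most $r$, with the inner product of $L^2[0,1]$. Its adjoint is $(\B^*f)_i=(r+1)\int_0^1\binom riu^i(1-u)^{r-i}f(u)\,du$. By the Beta integral,
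\[
(\B^*u^j)_i=\frac{(i+1)\cdots(i+j)}{(r+2)\cdots(r+j+1)}\,,
\]
which is a polynomial of degree $j$ in $i$. Also, $\B$ sends the vector with entries $i(i-1)\cdots(i-j+1)$ to $r(r-1)\cdots(r-j+1)u^j$. So $\B\B^*u^j$ is $\lambda_ju^j$ plus terms of lower degree. As $\B\B^*$ is self-adjoint and does not raise degrees, $\B\B^*\phi_j$ has degree at most $j$ and is orthogonal to all lower degrees. Hence it equals $\lambda_j\phi_j$.

The vectors $\boldsymbol h_j:=\B^*\phi_j/\sqrt{\lambda_j}$ are then orthonormal, with $\B\boldsymbol h_j=\sqrt{\lambda_j}\phi_j$. If $q=\sum_{j\le d}c_j\phi_j$ then $\bs=\sum_{j\le d}c_j\boldsymbol h_j/\sqrt{\lambda_j}$, which gives the bound on $\|\bs\|^2$.

We have $\lambda_r=1/\binom{2r+1}r\ge4^{-r}$. The upper bound on $\lambda_j$ follows from $\frac{1-x}{1+x}\le e^{-2x}$. If $j\le(r+1)/2$, the lower bound follows from $\frac{1-x}{1+x}\ge e^{-3x}$ on $[0,1/2]$. Otherwise $r\le4j^2/(r+1)$, and it follows from $\lambda_j\ge4^{-r}$ and $4\ln4\le6$.

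Finally, $(r+2+i)\lambda_{i+1}=(r-i)\lambda_i$, so $(2i+1)\lambda_i=(r+1+i)\lambda_i-(r+2+i)\lambda_{i+1}$ and the sum telescopes. \done

\subsection{Proof of Theorem \ref{quadth}}

The polynomial $q^*$ satisfies $2m+1+a=M$ interpolation conditions. All derivatives of $u^K$ are non-negative on $[0,1]$, and $u^a(u-1)\prod_j(u-u_j)^2\le0$ there. By \eqref{herm}, $q^*$ is a majorant. For any majorant $q$ of degree at most $M-1$,
\[
\int q=\int q\,d\nu_M\ge\int u^K\,d\nu_M\,,
\]
with equality for $q^*$. So $\int q^*=\rho(K,M)=\int u^Kd\nu_M$.

It follows that $\rho(K,M)\ge\omega_M$. Also $\rho(K,M)\ge\int u^K=1/(K+1)$, with equality if and only if $q^*=u^K$, that is, if and only if $K\le M-1$.

Let $\sigma_j:=\nu_M(\{u_j\})$. It remains to show that $\sum_j\sigma_ju_j^K\le1/(K+1)$, which is trivial if $m=0$. Otherwise, for an integer $i\ge0$, let $p_i$ be the polynomial of degree less than $2m$ that interpolates $u^i$ twice at each $u_j$. By \eqref{herm}, $p_i\le u^i$ on $[0,1]$. The polynomial $u^a(1-u)p_i$ has degree at most $M-1$ and vanishes at the nodes outside $(0,1)$. Hence
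\[
\sum_j\sigma_ju_j^{a+i}(1-u_j)=\int u^a(1-u)p_i\le\int u^{a+i}(1-u)\,.
\]
Summing over $i\ge K-a$ gives $\sum_j\sigma_ju_j^K\le\int u^K$. \done

\subsection{Proof of Theorem \ref{chebth}}

In the definition of $q_n$, the numerator vanishes at $u=1+1/n^2$, which is the root of the denominator. So the fraction is a polynomial of degree $n-1$. The polynomial $\mathcal T_n$ is convex on $[1,\infty)$, with $\mathcal T_n(1)=1$ and $\mathcal T_n'(1)=n^2$, so $\mathcal T_n(1+2/n^2)\ge3$. Since $|\mathcal T_n|\le1$ on $[-1,1]$, the numerator lies in $[2/3,4/3]$ for $u\in[0,1]$. This gives the two-sided bound, and integration gives the next two. Finally, $(1+n^2(1-u))^{-2}\ge e^{-2n^2(1-u)}\ge u^{2n^2}$. \done

\subsection{Proof of Theorem \ref{mainth}(i)}

The constant $1$ is a majorant, so $\int q^*\le1$. As $q^*\ge0$, we have $|\int q^*\phi_j|\le\sqrt{2j+1}$, and so $\int(q^*)^2\le\sum_{j<M}(2j+1)=M^2$. By Theorem \ref{specth} with $r=M-1$,
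\[
\|\bs\|^2\le M^24^{M-1},\qquad\|\bs\|_\infty\le\sqrt M\,\|\bs\|\le M^24^{M-1}.
\]
So the stated $T$ satisfies \eqref{Tcond}, and Theorems \ref{uath} and \ref{quadth} give the result. \done

\subsection{Proof of Theorem \ref{userth}(i)}

We have $8/\eps\le n^2\le16/\eps$. Hence $2n^2\le K$, and by Theorem \ref{chebth} $q_n$ is a majorant with $\int q_n\le\eps/2$. Its degree is at most $2n-2\le2\sqrt{8/\eps}\le M/2$. Since also $2n-2\le n^2$, the degree is at most $r=\min\{\lfloor M/2\rfloor,n^2\}$.

Let $A:=\exp(24n^2/(r+1))$. Since $r+1\ge\min\{M/2,n^2\}$, we have $A\le\exp(24+768/(M\eps))$. By Theorems \ref{specth} and \ref{chebth}, and because $r+1\le2n^2$,
\[
\|\bs\|^2\le\frac{16A}{3n^2}\le A\eps,\qquad\|\bs\|_\infty\le\sqrt{r+1}\,\|\bs\|\le\sqrt{32A/3}\le4A\,.
\]
With $b\ge M/2$ and $\gamma=\eps/2$, both terms of the maximum in \eqref{Tcond} are at most $128NA/(M\eps)$. Theorem \ref{uath} gives the result with $c_1=128e^{24}$ and $c_2=768$. We have not optimised these constants. \done

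\section{Policy Classes and Committees}\label{extsec}

\subsection{Many Prompts}

For a language model $N$ is enormous, but it can be removed from the upper bound. Suppose that each user arrives with a prompt $z$, which Learner sees before choosing the list. Let $\Pi$ be a finite class of policies $\pi$, each giving a distribution $\pi(\cdot|z)$ over responses. Suppose that a reference policy $\pi_0$ satisfies $\pi(y|z)\le C\pi_0(y|z)$ for all $\pi\in\Pi$, $y$ and $z$.

\begin{theorem}
Let $\gamma,\delta\in(0,1)$. With $T\ge4^{M+1}M^2C\gamma^{-2}\ln(2|\Pi|/\delta)$ trials one can learn a mixture $\bar\pi$ of the policies in $\Pi$ such that the following holds with probability at least $1-\delta$. For every $\pi\in\Pi$, a new user ranks a draw from $\pi(\cdot|z)$ above $K$ independent draws from $\bar\pi(\cdot|z)$ with probability at most $\rho(K,M)+\gamma$.
\end{theorem}

\begin{proof}
Run $\mathrm{EG}$ over $\Pi$, and let $\bs$ be the score vector of $q^*$. Draw $M-1$ anchors from the mixture $\sum_\pi w_\pi\pi(\cdot|z)$ and one probe $y$ from $\pi_0(\cdot|z)$. Set $\hat g_\pi:=s_{R_y}\pi(y|z)/\pi_0(y|z)$.

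Let $U_{\bw,\pi}$ be the quantile, relative to the mixture, of a draw from $\pi(\cdot|z)$. Conditioning on $z$ in Theorem \ref{quantth} shows that $\E U_{\bw,\pi}^K$ is the loss against $\pi$, that it is convex in $\bw$, and that $U_{\bw,\pi}$ is uniform when $\pi$ is drawn from $\bw$. Also
\[
\E\hat g_\pi=\E q^*(U_{\bw,\pi}),\qquad\E\hat g_\pi^2\le C\,\E(\B\bs^2)(U_{\bw,\pi}),\qquad|\hat g_\pi|\le C\|\bs\|_\infty\,.
\]
So the proofs of Theorems \ref{uath} and \ref{mainth}(i) apply with $V=C\|\bs\|^2$ and $G=C\|\bs\|_\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{comth}}\label{comsec}

For an ordinal user $v$ and a list $X$, let $c_v(X,y)$ be the number of entries $x$ of $X$ with $x\succeq_vy$. We cannot estimate $\Pb_v(c_v(X,y)=0)$ for a long list. We therefore show that some list does well on a smoother quantity, which we can estimate up to a constant factor. The proof adapts the iterated rounding of \cite{Jiang20}.

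\begin{lemma}\label{exlem}
For every ordinal population and every $k\ge1$, there is a list $X$ of length $k$ such that $\E_v(1+c_v(X,y))^{-2}\le324/k$ for all $y$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. Let $k_0:=\lfloor k/2\rfloor\ge k/3$ and $f(u):=(1+k_0(1-u))^{-2}$, which is convex and increasing. The function $\Phi(\bw,\bw'):=\sum_yw'_y\,\E f(U_{\bw,y})$ is continuous, convex in $\bw$ and linear in $\bw'$. By Theorem \ref{quantth}(ii), $\Phi(\bw',\bw')=\int f\le1/k_0$. The minimax theorem therefore gives $\bw$ with $\E f(U_{\bw,y})\le1/k_0$ for all $y$. Let $\theta_v(y):=\sum_{x\succeq_vy}w_x$. Since $1-U_{\bw,y}\le\theta_v(y)$,
\begin{equation}\label{thetaeq}
\E_v(1+k_0\theta_v(y))^{-2}\le1/k_0\quad\text{for all }y\,.
\end{equation}

Let $X_0$ consist of $k_0$ independent draws from $\bw$. Call $v$ ``satisfied'' if $8(1+c_v(X_0,y))\ge k_0\theta_v(y)$ for all $y$. For fixed $v$, we may generate each draw from a uniform variable on $[0,1]$, in such a way that the draw is $\succeq_vy$ exactly when the variable is at most $\theta_v(y)$. If $v$ is unsatisfied at $y$, then $j:=1+c_v(X_0,y)$ has $8j/k_0<1$, and fewer than $j$ of the variables are at most $8j/k_0$. By the Chernoff bound, for a given $j$ this has probability at most $\exp(-(7/8)^2\,8j/2)\le e^{-3j}$. As $\sum_{j\ge1}e^{-3j}<1/8$, we can fix an $X_0$ for which the unsatisfied users have mass at most $1/8$.

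A satisfied user has $9(1+c_v(X_0,y))\ge1+k_0\theta_v(y)$. By \eqref{thetaeq}, such users contribute at most $81/k_0\le243/k$ to the expectation. If the unsatisfied users have positive mass, apply the inductive hypothesis to them with length $k-k_0\ge k/2$, and append the resulting list to $X_0$. Otherwise append any list of that length. Appending never decreases $c_v$, and the unsatisfied users contribute at most $\frac18\cdot\frac{324}{k/2}=81/k$.
\end{proof}

Let $n:=\min\{\lfloor\sqrt K\rfloor,\lceil M/2\rceil\}$, so that $\deg q_n\le M-1$ and $1/n^2\le4/K+4/M^2$. For a list $X$ of length $n^2$, define $\Psi(X,y):=\E_v\,q_n(1-c_v(X,y)/n^2)$. By Theorem \ref{chebth},
\[
\Pb_v(c_v(X,y)=0)\le\Psi(X,y)\le4\,\E_v(1+c_v(X,y))^{-2}.
\]
Now $(1-c_v(X,y)/n^2)^j$ is the fraction of $j$-tuples of entries of $X$ that lie strictly below $y$. So $\Psi(X,y)$ is a known linear combination of the finitely many probabilities $\Pb_v(y\succ_vx\text{ for all }x\in S)$ with $|S|\le M-1$. Each of these can be sampled in one trial of either variant.

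With enough trials, Learner therefore estimates every $\Psi(X,y)$ to within $1/n^2$, with probability at least $1-\delta$. It outputs the entries of a list that minimises the estimate of $\max_y\Psi(X,y)$. By Lemma \ref{exlem}, this list has $\max_y\Psi(X,y)\le(4\cdot324+2)/n^2$. \done

\section{The Failure of Short Rankings}\label{failsec}

Let $P_0$ be the ordinal population in which a user gives the responses independent uniform values in $[0,1]$, and orders them by value. For a probability measure $\nu$ on $[0,1]$, let $P_{y,\nu}$ be the same, except that the value of $y$ is drawn from $\nu$. Values are distinct almost surely. The order among copies of a response is independent of the values, so it carries no information and we ignore it.

\begin{lemma}\label{lrlem}
Let $S$ be a set of responses. If $y\notin S$, the ranking of $S$ has the same law under $P_{y,\nu}$ and $P_0$. If $y\in S$ and $|S|=r+1$, a ranking with $i$ responses below $y$ has likelihood ratio
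\[
L_i=(r+1)\int\binom riu^i(1-u)^{r-i}\,d\nu(u)\,.
\]
Under $P_0$ the index $i$ is uniform on $\{0,\dots,r\}$, and $\boldsymbol L:=(L_0,\dots,L_r)$ satisfies
\[
\|\boldsymbol L-\boldsymbol h_0\|^2=\sum_{j=1}^r\lambda_j\left(\int\phi_j\,d\nu\right)^2.
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Given that $y$ has value $u$, the ranking in question has probability $u^i(1-u)^{r-i}/(i!\,(r-i)!)$. Under $P_0$ every ranking has probability $1/(r+1)!$. This gives $L_i$. By Theorem \ref{specth}, $\langle\boldsymbol L,\boldsymbol h_j\rangle=\int\B\boldsymbol h_j\,d\nu=\sqrt{\lambda_j}\int\phi_j\,d\nu$, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{mainth}(ii)}

Take $\nu=\nu_M$. Since it integrates polynomials of degree at most $M-1$ exactly, Lemma \ref{lrlem} gives $L_i=1$ whenever $|S|\le M$. So the feedback has the same law under every $P_{y,\nu}$ as under $P_0$.

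This also holds in the pairwise variant. Fix Learner's randomisation and the earlier trials. A possible sequence of questions and answers occurs exactly when the user agrees with all of those answers. The questions form a graph on the responses with at most $M-1$ edges, so the component $S$ of $y$ has at most $M$ vertices. The answers inside $S$ depend only on the ranking of $S$, which has the same law as under $P_0$. The other answers depend only on values outside $S$, which are independent of those inside and are uniform under both populations.

Hence the law of the output $X$ does not depend on $y$, and some $y$ has $\Pb(y\in X)\le K/N$. Under $P_{y,\nu}$, given $X$ with $y\notin X$, a new user ranks $y$ above all of $X$ with probability
\[
\int u^{|X|}\,d\nu_M\ge\int u^K\,d\nu_M=\rho(K,M)\,.
\]
\done

\subsection{Proof of Theorem \ref{userth}(ii)}

Let $\beta:=4\eps\le1/2$.

\begin{lemma}\label{kllem}
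There is a probability measure $\nu$ on $[0,1]$ with $\nu(\{1\})=\beta$ such that, for every set $S$ of at most $M$ responses, the relative entropy $\mathrm{KL}(P_0\,\|\,P_{y,\nu})$ between the laws of the ranking of $S$ is at most
\[
D:=32\eps\exp\left(-\frac1{16M\eps}\right).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lrlem} we may assume that $y\in S$. With $|S|=r+1$, the relative entropy is $-\frac1{r+1}\sum_i\ln L_i$.

If $M\eps>1$, let $\nu$ have an atom $\beta$ at $1$ and density $1-\beta$. Then $L_i\ge1-\beta$, so the relative entropy is at most $-\ln(1-\beta)\le8\eps\le D$.

If $M\eps\le1$, let $n:=\lfloor(2\beta)^{-1/2}\rfloor\ge1$ and $\kappa:=\sum_{j<n}\phi_j(1)\phi_j$. Then $\int\kappa=1$ and $|\kappa|\le n^2\le1/(2\beta)$ on $[0,1]$. Let $\nu$ have an atom $\beta$ at $1$ and density $1-\beta\kappa$. This density is at least $1/2$, so $\nu$ is a probability measure and $L_i\ge1/2$. By orthonormality,
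\[
\int\phi_j\,d\nu=0\quad(1\le j<n),\qquad\int\phi_j\,d\nu=\beta\sqrt{2j+1}\quad(j\ge n)\,.
\]
We have $-\ln x\le1-x+(x-1)^2$ for $x\ge1/2$, and the $L_i$ have mean $1$. So the relative entropy is at most $\|\boldsymbol L-\boldsymbol h_0\|^2$, which is zero if $n>r$. If $n\le r$, then by Lemma \ref{lrlem} and Theorem \ref{specth} it equals
\[
\beta^2\sum_{j=n}^r(2j+1)\lambda_j=\beta^2(r+1+n)\lambda_n\le32M\eps^2\exp\left(-\frac{n(n+1)}M\right).
\]
This is at most $D$, because $M\eps\le1$ and $n(n+1)\ge(n+1)^2/2\ge1/(16\eps)$.
\end{proof}

Let $\Pb_y$ and $\Pb_0$ be the laws of the whole interaction, including the output $X$, under $P_{y,\nu}$ and $P_0$. Under $P_{y,\nu}$, a fraction $\beta$ of the users rank $y$ first. A relaxed loss of at most $\eps$ therefore forces $\Pb_y(y\in X)\ge3/4$ for every $y$. On the other hand, $\frac1N\sum_y\Pb_0(y\in X)\le K/N\le1/4$.

Let $T_y$ be the expected number of trials, under $\Pb_0$, whose list contains $y$. Then $\sum_yT_y\le TM$. By the chain rule and Lemmas \ref{lrlem} and \ref{kllem}, $\mathrm{KL}(\Pb_0\,\|\,\Pb_y)\le DT_y$. The inequalities of Pinsker and Jensen now give
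\[
\frac12\le\frac1N\sum_y\sqrt{\frac{DT_y}2}\le\sqrt{\frac{DTM}{2N}}\,.
\]
Hence $T\ge N/(2MD)$, which is the stated bound. \done

\end{document}
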